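# Limits to the Accuracy of the Markov Chain Marginal Bootstrap and Other Score-Based Methods

Claude

*Autonomous unpublished manuscript*

The Markov chain marginal bootstrap (MCMB) for a maximum likelihood estimator sees the data only through the total score function and the individual scores at the estimate. We show that this information does not suffice, in general, for second-order accuracy. We construct two families of iid two-parameter models with concave log-likelihoods, over which every first-order correct confidence limit computed from it has a locally worst-case coverage error of order at least $n^{-1/2}$. The constant is sharp. In these models, no level-free acceleration of the usual order $n^{-1/2}$ makes the BCa version of a polynomially long chain uniformly second-order accurate, which answers a question of He and Hu (2002). For first-order correct limits that use only finitely many derivatives of the total score, a bound of the same order holds over small polynomial reparameterizations of every regular concave model with two or more parameters. The missing quantity is a curl of the Fisher information, and in regular models second-order accuracy is attainable when it vanishes. In a stratified version of the example with $p\gg n^{1/2}$ unrestricted parameters, uniformly valid intervals based on the same information need worst-case length of order $p/n$, although $n^{-1/2}$ is possible when the model is known.

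KEY WORDS: BCa interval; Coverage error; Estimating function; Hyperboloid distribution; Lower bound; Nuisance parameter.

## 1. INTRODUCTION

One attraction of the bootstrap is that it can improve on the normal approximation automatically. The BCa limits of Efron (1987), for instance, remove the $n^{-1/2}$ term from the one-sided coverage error (Hall 1988). The price is that the model is refitted for each resample, and several methods reduce this cost by resampling the scores instead. Examples are the estimating function bootstrap of Hu and Kalbfleisch (2000), the score bootstrap of Kline and Santos (2012), and the *Markov chain marginal bootstrap* (MCMB) of He and Hu (2002). The last of these solves only one-dimensional equations and was designed for models with many parameters.

He and Hu proved first-order validity in fixed dimension. They found by simulation that a BCa correction of the chain, called MCMBCa, improves the intervals. In their Section 5 they asked whether and how the acceleration should be adjusted to make it second-order accurate. Kocherginsky, He, and Mu (2005) and Kocherginsky and He (2007) later added linear transformations that reduce autocorrelation and admit more general estimating equations. To our knowledge the question has remained open.

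In this article we give a negative answer, and we show that the obstacle lies in the inputs of the algorithm. We construct two models with concave log-likelihoods that produce the same likelihood functions and the same arrays of fitted scores, although their estimators have different biases. No first-order correct use of these inputs is uniformly second-order accurate in both. When copies of the example are combined, the same obstacle becomes a first-order failure once the dimension exceeds $n^{1/2}$.

It is known that second-order inference depends on more than the likelihood function. Pierce and Peters (1994), Sweeting (2001), and Pierce and Bellio (2006) studied this dependence, notably for stopping rules and censoring. Our samples are iid of fixed size, and the procedure also receives all $n$ fitted score vectors. In one dimension these supply what the likelihood lacks. In two dimensions they do not.

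On the positive side, Severini (1999) obtained second-order accuracy from the individual likelihood contributions and scores at *two* parameter values. Model-based corrections also work well beyond dimension $n^{1/2}$ in stratified problems (Sartori 2003; Bellio, Kosmidis, Salvan, and Sartori 2020). Our bounds show that some such additional input is necessary. An information limit of a different kind, for marginal variance estimators under dependence, was given by Hounyo and Hwang (2026).

Section 2 defines the class of methods and finds the accuracy of one member of it. Section 3 gives the lower bounds in fixed dimension and applies them to MCMBCa. Section 4 treats growing dimension, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. SCORE-BASED METHODS AND THEIR ACCURACY

### 2.1 The Score Record

Let $Y_1,\ldots,Y_n$ be iid with density $f(y;\theta)$, where $\theta\in R^p$. Let $h(y,\theta)$ be the gradient of $\log f$ in $\theta$, and let $\hat\theta$ be the maximum likelihood estimator (MLE). Put

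$$S(\theta)=\sum_{i=1}^n h(Y_i,\theta),\qquad z_i=h(Y_i,\hat\theta).$$

The likelihood version of MCMB (He and Hu 2002, sec. 3) starts from $\hat\theta^{(0)}=\hat\theta$. In sweep $k$, for $j=1,\ldots,p$ in turn, it finds $\hat\theta_j^{(k)}$ from

$$S_j\big(\hat\theta_1^{(k)},\ldots,\hat\theta_j^{(k)},\hat\theta_{j+1}^{(k-1)},\ldots,\hat\theta_p^{(k-1)}\big)=S_j^{*(k)}, \tag{1}$$

where $S_j^{*(k)}$ is the $j$th component of the sum of a fresh bootstrap sample from $z_1,\ldots,z_n$. If there is no root, we leave the coordinate unchanged.

We call the function $S(\cdot)$, together with $z_1,\ldots,z_n$, the *score record*. A procedure is *score based* if its output is a measurable function of the record and of independent random numbers. The function may depend on $n$, on the level, and on the class of models under study, but it is the same for all models in that class.

This definition covers MCMB with any chain length, scan order, and resampling weights. It covers linear transformations of the parameter or the equations that are computed from $\nabla S(\hat\theta)$ and the $z_i$. It also covers the infinitesimal jackknife, and any posterior whose prior is chosen from the record.

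Let $I(\theta)=(I_{jk})$ be the information in one observation, with inverse $(I^{jk})$. We study upper limits $U_n$ for $\theta_1$ at nominal level $\Phi(u)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The *coverage error* is $P(\theta_1\le U_n)-\Phi(u)$. The limit is *first-order correct* at a given model and parameter value if

$$U_n=\hat\theta_1+u\,(I^{11}/n)^{1/2}+o_P(n^{-1/2}). \tag{2}$$

It is *second-order accurate* if its coverage error is $o(n^{-1/2})$. A lower bound needs some condition like (2), because a limit that equals $+\infty$ or $-\infty$ at random can have exact coverage.

### 2.2 What Can Be Attained

We call a model *regular* on an open ball $B$ under the following conditions.

(A1) The function $\log f$ is infinitely differentiable in $\theta$. Each derivative is bounded on $B$ by a function of $y$ whose moments of every order are bounded over $\theta\in B$. The integrals $\int f$ and $I(\theta)$ may be differentiated under the integral sign, and $I(\theta)$ is positive definite.

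(A2) The function $\log f$ is concave in $\theta$ on a convex parameter space containing $B$.

(A3) At each $\theta\in B$, a maximal affinely independent subset of the first and second derivatives of $\log f(Y;\theta)$ satisfies Cramér's condition.

Write $\partial_j=\partial/\partial\theta_j$ and $d_j=I^{j1}/(I^{11})^{1/2}$, and define the *curl of the information*,

$$\omega(\theta)=\sum_{j,k,l}d_jI^{kl}\,(\partial_jI_{kl}-\partial_kI_{jl}). \tag{3}$$

Let $L_{jkl}=E\,\partial_j\partial_kh_l$ and $\kappa_{jkl}=E\,h_jh_kh_l$. Put $L_{(1)}=\sum L_{jkl}d_jI^{kl}$ and $L_{(3)}=\sum L_{jkl}d_jd_kd_l$, and define $\kappa_{(1)}$ and $\kappa_{(3)}$ in the same way. Let

$$q=\{L_{(1)}-2\kappa_{(1)}+\kappa_{(3)}-(1+u^2)L_{(3)}\}/6 .$$

A hat on these quantities means that $I$ is replaced by $\hat J=-n^{-1}\nabla S(\hat\theta)$, and $L$ and $\kappa$ by sample averages at $\hat\theta$. With $\hat v=(\hat J^{11})^{1/2}$, the limits

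$$U_n^{(0)}=\hat\theta_1+n^{-1/2}u\hat v,\qquad U_n^{(1)}=U_n^{(0)}-\hat v\hat q/n$$

are score based. The statistic

$$\hat\omega=\hat L_{(1)}+\hat\kappa_{(1)}+3n^{-1/2}\sum_{i=1}^n z_i'\hat J^{-1}\{h(Y_i,\hat\theta+n^{-1/2}\hat d)-z_i\}$$

goes outside the record, because it evaluates the individual scores at a second point.

*Theorem 1.* Under (A1)–(A3), for each $\theta\in B$,

$$P(\theta_1\le U_n^{(1)})=\Phi(u)+\frac{\phi(u)\,\omega(\theta)}{3n^{1/2}}+o(n^{-1/2}).$$

The limit $U_n^{(1)}-\hat v\hat\omega/(3n)$ is second-order accurate.

The expansion behind Theorem 1 is classical (see McCullagh 1987). Its role here is to isolate the one term that the record leaves uncorrected.

*Remark 1.* The curl vanishes whenever $\partial_jI_{kl}$ is symmetric in its three indices. This is so when $p=1$, and for exponential families in the canonical parameter. It is also so for iid pairs $(x_i,y_i)$ whose density depends on $\theta$ only through $x_i'\theta$, as in generalized linear models with known dispersion. In all of these cases, under (A1)–(A3), the record suffices for second-order accuracy.

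## 3. LOWER BOUNDS FOR MAXIMUM LIKELIHOOD ESTIMATORS

### 3.1 Two Models With the Same Record

Let $\theta=(\sigma,\mu)$ and $y=(W,X)$ range over the half-plane $(0,\infty)\times R$, and put

$$D(\theta,y)=\frac{\sigma^2+W^2+(\mu-X)^2}{2\sigma W},\qquad f_0(y;\theta)=\frac{\exp\{1-D(\theta,y)\}}{2\pi W^2}.$$

This is a hyperboloid distribution (Barndorff-Nielsen 1978; Jensen 1981). Under it, $W/\sigma$ is inverse Gaussian with mean and shape 1, and $X$ given $W$ is $N(\mu,\sigma W)$.

For constants $s>0$ and $r\in R$, which are part of the model specification, define

$$M^+:\ f_0\Big(y;\Big(\sigma,\frac{\mu-r\sigma}{s}\Big)\Big),\qquad M^-:\ f_0\Big(y;\Big(\frac1\sigma,\frac{\mu-r}{s\sigma}\Big)\Big). \tag{4}$$

Up to terms free of $\theta$, the two log densities are

$$-\frac{\sigma^2+W^2+\{(\mu-r\sigma)/s-X\}^2}{2\sigma W}\quad\text{and}\quad-\frac{1+\sigma^2W^2+\{(\mu-r)/s-\sigma X\}^2}{2\sigma W}.$$

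Both are strictly concave in $(\sigma,\mu)$, and both models satisfy conditions (C6)–(C8) of He and Hu (2002). The parameter of interest is $\sigma$.

The construction rests on the map $\iota(\sigma,\mu)=(1/\sigma,\mu/\sigma)$. With $o=(1,0)$,

$$D(\iota\theta,o)=\frac{1+\sigma^2+\mu^2}{2\sigma}=D(\theta,o). \tag{5}$$

Thus $\iota$ preserves a likelihood centered at $o$, although it is not a symmetry of the model. Its derivative at $o$ is a reflection, which preserves the distribution of the fitted scores. But $\iota$ reverses the sign of $\log\sigma$, and with it the sign of the bias of $\log\hat\sigma$.

*Theorem 2.* Let $\Gamma$ be any neighborhood of $(\sigma,\mu,s,r)=(1,0,1,0)$, and fix $u$. Suppose that $U_n$ is score based and is first-order correct at every point of $\Gamma$ under both $M^+$ and $M^-$. Then its coverage errors $\mathrm{err}_n^+$ and $\mathrm{err}_n^-$ in the two models satisfy

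$$\liminf_{n\to\infty}\ n^{1/2}\Big(\sup_\Gamma|\mathrm{err}_n^+|+\sup_\Gamma|\mathrm{err}_n^-|\Big)\ \ge\ \frac{\phi(u)}{\sqrt2}.$$

Equality holds for $U_n^{(1)}$.

The theorem assumes no smoothness or equivariance of $U_n$ and places no limit on its computational cost. The procedure may be designed for these two families alone.

### 3.2 Application to MCMBCa

Run the chain (1) for $K_n=\lceil n^\lambda\rceil$ sweeps, where $\lambda>0$ is arbitrary. Let $\Phi(\hat b)$ be the proportion of the $\hat\sigma^{(k)}$ that do not exceed $\hat\sigma$. For an acceleration $\hat a$, the MCMBCa limit $V_n(u)$ is the empirical quantile of the $\hat\sigma^{(k)}$ at level

$$\Phi\Big(\hat b+\frac{\hat b+u}{1-\hat a(\hat b+u)}\Big). \tag{6}$$

Suppose that $\hat a$ and $\hat b$ are replaced by any score-based statistics tending to 0 in probability. The chain is asymptotically normal (Lemma A.4), so Theorem 2 rules out uniform second-order accuracy at every single level. The next result shows that an acceleration computed from outside the record does not repair the method either.

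*Corollary 1.* Let $\Gamma$ be a compact neighborhood of $(1,0,1,0)$. Let $\hat a$ be any statistic, which may use the raw data and the model but not the level $u$. Suppose that for some constant $C$, $P(|\hat a|>Cn^{-1/2})=o(n^{-1/2})$ uniformly over $\Gamma$ in both models. Then

$$\max_{M^+,M^-}\ \sup_\Gamma\ \sup_{|u|\le1}\big|P\{\sigma\le V_n(u)\}-\Phi(u)\big|$$

is not $o(n^{-1/2})$.

### 3.3 General Parametric Models

The special form of (4) lets us handle procedures that inspect the whole function $S$. For procedures that use $S$ only locally, no special form is needed. Call a score-based procedure *local of order $m$* if it uses only $\hat\theta$, the $z_i$, and the derivatives of $S$ at $\hat\theta$ of orders at most $m$.

Let $\mathcal P$ be the space of polynomial maps from $R^p$ to $R^p$ of degree at most $m$. Given a model $f(y;\vartheta)$, each $\chi\in\mathcal P$ near the identity defines, locally, a model with parameter $\theta=\chi(\vartheta)$.

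*Theorem 3.* Let $f(y;\vartheta)$ satisfy (A1)–(A3), and let $p\ge2$ and $m\ge2$. Let $B_0$ be a sufficiently small ball concentric with $B$, and $\mathcal N$ a sufficiently small neighborhood of the identity in $\mathcal P$. Suppose that an upper limit for $\theta_1$ is local of order $m$ and first-order correct at every $(\chi,\vartheta)\in\mathcal N\times B_0$. Then its coverage error satisfies

$$\liminf_{n\to\infty}\ n^{1/2}\sup_{\mathcal N\times B_0}|\mathrm{err}_n|>0 .$$

The proof twists the parameter along the contours of the likelihood, which leaves the local record unchanged and shifts $\omega$. For $p\ge2$, the favorable cases of Remark 1 are therefore unstable under arbitrarily small nonlinear changes of parameter.

## 4. PROBLEMS OF LARGE DIMENSION

Consider $N$ independent groups with $T\ge2$ observations each. Either all groups follow $M^+$ or all follow $M^-$, and group $k$ has its own point $(\sigma_k,\mu_k,s_k,r_k)$ in a set $\Gamma$. There are $n=NT$ observations and $p=2N$ parameters, and the log-likelihood is concave. The record is defined as before, with each observation contributing the score of its own group. We want an interval for

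$$\psi=N^{-1}\sum_{k=1}^N\log\sigma_k .$$

By Lemmas A.1 and A.2, the MLE $\hat\psi$ has variance at most $1/n$. Its bias is $-\beta_T$ under $M^+$ and $+\beta_T$ under $M^-$, where $\beta_T$ depends only on $T$. It satisfies $c/T\le\beta_T\le1/(2T)$ for an absolute constant $c>0$, and $2\beta_T\sim p/(4n)$ as $T\to\infty$.

*Theorem 4.* Suppose that $p^2/n\to\infty$ and that one of the following holds:

(i) $\Gamma$ is the entire range of $(\sigma,\mu,s,r)$.

(ii) $\Gamma$ is a fixed neighborhood of $(1,0,1,0)$, and $p^3/n^2\to0$.

Let a score-based interval cover $\psi$ with probability at least $1-\alpha>1/2$ throughout $\Gamma^N$ under both models. Then, under either model and for every $\delta>0$,

$$\liminf_{n\to\infty}\ \sup_{\Gamma^N}P\{\text{length}\ge(2-\delta)\beta_T\}\ \ge\ 1-2\alpha .$$

The constant 2 is sharp, because by Chebyshev's inequality the score-based interval $\hat\psi\pm\{\beta_T+(\alpha n)^{-1/2}\}$ is valid for all $N$ and $T$. This interval has length $O(n^{-1/2})$ when $p=O(n^{1/2})$, so $n^{1/2}$ is the exact order of dimension up to which the record supports the usual rate in these models. A statistician who knows the model can subtract the bias and use length $2(\alpha n)^{-1/2}$ in every dimension.

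## 5. DISCUSSION AND CONCLUSIONS

Score resampling is cheap because the individual scores are computed once and then frozen. The results above measure what is lost by freezing them. We close with some remarks on their scope.

1. The bounds concern the information that the algorithm receives. They cannot be overcome by a longer chain, a better-mixing chain, or resampling weights that match more moments.

2. The missing information is inexpensive. By Theorem 1, one more evaluation of the individual scores restores second-order accuracy in regular models of fixed dimension. By Corollary 1, it cannot in general be fed into MCMBCa through a level-free acceleration of the usual size.

3. The lower bounds are for the worst case over a set of models and parameters, which in Theorems 2 and 3 may be arbitrarily small. They do not assert failure at each point.

4. We have treated the likelihood version of MCMB. The version that resamples residuals in linear regression uses other inputs and is not covered. The curl also vanishes in the logistic models used in the simulations of He and Hu. There the analytic limit $U_n^{(1)}$ is second-order accurate under (A1)–(A3), but we make no such claim for MCMBCa itself.

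## APPENDIX: PROOFS OF MAIN RESULTS

Throughout, $\epsilon=n^{-1/2}$, and $c$ and $C$ are positive constants that may change from line to line.

### Proof of Theorem 1

A linear change of parameter that multiplies $\theta_1$ by a positive constant preserves $\omega$ and the coverage of the limits. We may therefore assume that $I(\theta)$ is the identity. Repeated letter indices are summed.

Put $C_{j,kl}=E\,h_j\partial_kh_l$. Differentiation under the integral sign gives

$$L_{jkl}+\kappa_{jkl}+C_{j,kl}+C_{k,jl}+C_{l,jk}=0,\qquad \partial_jI_{kl}=-L_{jkl}-C_{j,kl}.$$

Hence $\omega=C_{k,1k}-C_{1,kk}$, and

$$3C_{1,11}=-L_{111}-\kappa_{111},\qquad 3C_{k,1k}=\omega-L_{1kk}-\kappa_{1kk}. \tag{A.1}$$

Let $Z_j=\epsilon\sum_ih_j(Y_i,\theta)$ and $Z_{jk}=\epsilon\sum_i\{\partial_kh_j(Y_i,\theta)+I_{jk}\}$. By (A1) and Markov's inequality, any fixed finite collection of such normalized centered sums is bounded by $n^{1/20}$ outside an event of probability $O(1/n)$. Concavity then localizes $\hat\theta$, and Taylor expansion gives

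$$t:=n^{1/2}(\hat\theta_1-\theta_1)/\hat v=Z_1+\epsilon Q+O(n^{-3/4}),$$

where

$$Q=Z_{1k}Z_k+\tfrac12L_{1kl}Z_kZ_l-\tfrac12Z_1(Z_{11}+L_{11k}Z_k).$$

Bhattacharya and Ghosh (1978, thm. 2) showed that a smooth function of an iid mean, with nonzero gradient, has its formal Edgeworth expansion uniformly over half-lines, under Cramér's condition and the corresponding moment condition. Applied to $Z_1+\epsilon Q$, this gives

$$P(t\le x)=\Phi(x)-\epsilon\phi(x)\{\kappa_{111}(x^2-1)/6+\bar Q(x)\}+o(\epsilon)$$

uniformly in $x$. Here $\bar Q(x)$ is the mean of $Q$ given $Z_1=x$ under the limiting normal law, namely

$$\bar Q(x)=C_{k,1k}+\tfrac12L_{1kk}-C_{1,11}-\tfrac12L_{111}+\tfrac12C_{1,11}x^2 .$$

By (A.1), the expression in braces equals $q+\omega/3$ at $x=-u$. Therefore

$$P(\theta_1\le U_n^{(0)})=\Phi(u)+\epsilon\phi(u)(q+\omega/3)+o(\epsilon). \tag{A.2}$$

Outside an event of probability $O(1/n)$, both $\hat q-q$ and $\hat\omega-\omega$ are $O(n^{-1/4})$, the latter by (A.1). The two limits in the theorem cover when $t\ge-u+\epsilon\hat q$ and when $t\ge-u+\epsilon(\hat q+\hat\omega/3)$, respectively. Both claims follow. ∎

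We shall also use the fact that the coverage error of $U_n^{(0)}$ is $O(\epsilon)$ uniformly when the bounds in (A1) and the localization of $\hat\theta$ are uniform. To see this, write $Z_1=\sum\xi_i$, and let $Q_i$ be $Q$ with the terms of observation $i$ removed from each sum. The inequality of Chen and Shao (2007) bounds the Kolmogorov distance of $Z_1+\epsilon Q$ from $\Phi$ by

$$C\sum_iE|\xi_i|^3+\epsilon E|Z_1Q|+\epsilon\sum_iE|\xi_i(Q-Q_i)|,$$

and each of the three terms is $O(\epsilon)$.

### Three Lemmas

The function $D$ is the hyperbolic cosine of the distance in the hyperbolic half-plane, whose area element is $W^{-2}dW\,dX$. For $y=(W,X)$, the map $H_y(\sigma,\mu)=(W\sigma,W\mu+X)$ is an isometry taking $o$ to $y$, and these maps form a group. The inversion $\rho(\sigma,\mu)=(\sigma,\mu)/(\sigma^2+\mu^2)$ is an isometry fixing $o$.

Parts (a) and (b) of the first lemma are essentially known (Jensen 1981). We include the proofs.

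*Lemma A.1.* Let $Y_1,\ldots,Y_n$ be iid from $f_0(\cdot\,;o)$, with MLE $\hat Y=(\hat W,\hat X)$. Put $\tau=\log\hat W$, $A_i=H_{\hat Y}^{-1}Y_i$, $A=(A_1,\ldots,A_n)$, and $R=\sum_iD(o,A_i)\ge n$.

(a) For all $\theta$, $\sum_iD(\theta,Y_i)=R\,D(\theta,\hat Y)$.

(b) Given $A$ and $\tau$, $\hat X$ is $N(0,\hat W/R)$. Given $A$, the distribution function of $\pm\tau$ is

$$F_R^\pm(t)=\Phi\{2R^{1/2}\sinh(t/2)\}\pm e^{2R}\,\Phi\{-2R^{1/2}\cosh(t/2)\}. \tag{A.3}$$

Moreover, $E(\tau^2\mid A)\le1/R$ and $E\{(|\tau|+|\hat X|)^j\mid A\}\le C_jR^{-j/2}$ for each $j$. The function $b(R)=-E(\tau\mid A)$ lies in $[c/R,1/(2R)]$, and $Rb(R)\to1/2$ as $R\to\infty$. Finally, $ER\le2n$, and $R/n\to2$ in probability.

(c) The configuration $\rho A=(\rho A_1,\ldots,\rho A_n)$ has the same law as $A$.

*Proof.* The function $2\sigma\sum_iD(\theta,Y_i)$ is a positive combination of the functions $\sigma^2+(\mu-X_i)^2+W_i^2$. Completing the square shows that $\sum_iD(\theta,Y_i)$ is a multiple of $D(\theta,y)$ for some $y$. The minimizer is $y$, and evaluation there gives (a).

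In the coordinates $(\hat Y,A)$, the maps $H_y$ act on $\hat Y$ alone and preserve the product area measure. By uniqueness of Haar measure, that measure is the product of area in $\hat Y$ and a measure in $A$. By (a), the conditional density of $\hat Y$ with respect to area is therefore

$$(R/2\pi)\exp[-R\{D(o,\hat Y)-1\}]. \tag{A.4}$$

Since $D(o,\hat Y)=\cosh\tau+\hat X^2/(2\hat W)$, the law of $\hat X$ follows, and $\tau$ has density $R^{1/2}e^{-t/2}\phi\{2R^{1/2}\sinh(t/2)\}$. Differentiation verifies (A.3).

Given $A$, the variable $2R^{1/2}\sinh(|\tau|/2)$ is thus distributed as $|\xi|$, with $\xi$ standard normal. So $|\tau|\le|\xi|R^{-1/2}$ and $\hat W\le(1+|\xi|)^2$, which gives the moment bounds. The form of the density also gives $b(R)=E\{|\tau|\tanh(|\tau|/2)\mid A\}$. This is positive, continuous in $R$, at most $1/(2R)$, and asymptotic to $1/(2R)$.

The variable $D(o,Y_i)-1$ is standard exponential, and $\sum_iD(o,Y_i)=R\,D(o,\hat Y)$. As $D(o,\hat Y)\ge1$ and $\hat Y\to o$ in probability, the last claims of (b) follow.

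For (c), the sample $(\rho Y_i)$ has the same law as $(Y_i)$. Its MLE is $\rho\hat Y$, and its configuration is $\rho_{\hat Y}A$, where $\rho_y=H_{\rho y}^{-1}\rho H_y$ tends to $\rho$ as $y\to o$. For a bounded continuous $F$ and a hyperbolic disc $O$ centered at $o$,

$$E\{F(A)1(\hat Y\in O)\}=E\{F(\rho_{\hat Y}A)1(\hat Y\in O)\}.$$

Divide by the area of $O$ and let $O$ shrink. By (A.4) and dominated convergence, $E\{RF(A)\}=E\{RF(\rho A)\}$. Because $R$ is invariant under $\rho$, replacing $F$ by $F/R$ proves (c). ∎

In Section 4, $\beta_T=Eb(R)$ for a sample of size $T$. Its stated properties follow from (b), Jensen's inequality, and bounded convergence.

Let $G$ be the group of maps $g(y_1,y_2)=(g_1y_1,\ g_2y_2+g_3y_1+g_4)$ with $g_1,g_2>0$, and let $dg$ be its right Haar measure. To a point $(\sigma,\mu,s,r)$ we attach the element $\gamma\in G$ given by

$$\gamma(y)=\begin{cases}(\sigma y_1,\ s\sigma y_2+\mu+r\sigma(y_1-1))&\text{under }M^+,\\ (\sigma y_1,\ sy_2+r+(\mu-r)y_1)&\text{under }M^-.\end{cases}$$

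Each correspondence is a homeomorphism onto $G$ that takes $(1,0,1,0)$ to the identity. We index both models by $\gamma$. For a neighborhood $\Gamma$ of $(1,0,1,0)$, let $\Gamma'$ be an open neighborhood of the identity contained in both images of $\Gamma$.

*Lemma A.2.* There is a single function $\Psi$ such that, under $M^\pm$ at any $\gamma$, the pair consisting of the record and $\log(\hat\sigma/\sigma)$ is distributed as $(\Psi(\gamma\eta,A^*),\pm\tau)$. Here

$$(\eta,A^*)=(H_{\hat Y},A)\ \text{ under }M^+,\qquad(\eta,A^*)=(\iota H_{\hat Y}\iota,\ \rho A)\ \text{ under }M^- .$$

In both cases $\eta\in G$, and the law of $A^*$ is the same.

*Proof.* Direct calculation gives $\iota H_{\hat Y}\iota(y)=(y_1/\hat W,\ y_2+\hat Xy_1/\hat W)$, which belongs to $G$.

Let $\pi^\pm$ be the maps of the parameter that appear in (4), and let $\theta$ be the true value. Substitution shows that $\pi^+\gamma=H_{\pi^+\theta}$ and $\pi^-\gamma=H_{\pi^-\theta}\,\iota$. After applying a fixed isometry to the data, we may therefore take the $Y_i$ as in Lemma A.1. The $i$th log-likelihood at a general point $\theta'$ is then $-D(\gamma^{-1}\theta',Y_i)$ under $M^+$ and $-D(\iota\gamma^{-1}\theta',Y_i)$ under $M^-$. With $g=\gamma\eta$, these are

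$$-D(g^{-1}\theta',A_i)\qquad\text{and}\qquad-D(\iota g^{-1}\theta',A_i).$$

By Lemma A.1(a) and (5), both sum to $-R\,D(g^{-1}\theta',o)$, and $R=\sum_iD(o,A_i^*)$. In particular $\hat\theta=g(o)$, so that $\hat\sigma=\sigma e^{\pm\tau}$.

The maps $\iota$ and $\rho$ both fix $o$ and have derivative $\mathrm{diag}(-1,1)$ there. So $D(\iota y,A_i)$ has the same gradient at $y=o$ as $D(\rho y,A_i)=D(y,\rho A_i)$. In both models, then, $z_i$ is the gradient of $-D(g^{-1}\theta',A_i^*)$ at $\theta'=g(o)$. This defines $\Psi$, and Lemma A.1(c) gives the last claim. ∎

*Lemma A.3.* Let $\nu$ be a $\sigma$-finite measure and $\nu(\mathcal K)<\infty$. Let $e_n$ and $w_n$ be random functions such that $|e_n|\le1$, $e_n(\gamma)\to0$ in probability for each $\gamma\in\mathcal K$, and $\int|w_n|\,d\nu\le C$. Suppose that, outside an event of probability $O(1/n)$, $|w_n|\le r_n1_{\mathcal K}$, where $Er_n^2=O(1/n)$. Then $E\int w_ne_n\,d\nu=o(\epsilon)$.

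*Proof.* By the Cauchy–Schwarz inequality, the expectation is at most $O(1/n)+(Er_n^2)^{1/2}\int_{\mathcal K}(Ee_n^2)^{1/2}d\nu$ in absolute value. The integral tends to 0 by bounded convergence. ∎

### Proof of Theorem 2

We append any auxiliary random numbers to $A^*$. By Lemma A.2, there is a function $t_n$, the same in both models, with $\log(U_n/\hat\sigma)=t_n(\gamma\eta,A^*)$. We set $t_n=-\infty$ if $U_n\le0$. The limit covers exactly when $\pm\tau\ge-t_n$. Put $t_n^0=u(2n)^{-1/2}$ and

$$e_n(\gamma)=1\{\pm\tau\ge-t_n(\gamma\eta,A^*)\}-1\{\pm\tau\ge-t_n^0\}.$$

The average log-likelihood converges to $-2D(\gamma^{-1}\theta',o)$, so $I^{11}=\sigma^2/2$. By (2), $(2n)^{1/2}t_n(\gamma\eta,A^*)\to u$ in probability for each $\gamma\in\Gamma'$. Since $(2n)^{1/2}\tau$ is asymptotically standard normal, $e_n(\gamma)\to0$ in probability.

Let $w$ be a smooth probability density with respect to $dg$, with compact support in $\Gamma'$. Lemma A.3 applies to $w_n(\gamma)=w(\gamma)-w(\gamma\eta)$, with $r_n=C(|\tau|+|\hat X|)$ and with $\mathcal K\subset\Gamma'$ a compact neighborhood of the support. Hence

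$$E\int w(\gamma)e_n(\gamma)\,d\gamma=E\int w(\gamma\eta)e_n(\gamma)\,d\gamma+o(\epsilon).$$

Substitute $g=\gamma\eta$ on the right, add $P(\pm\tau\ge-t_n^0)$ to both sides, and condition on $A^*$. The result is

$$\Phi(u)+\int w\,\mathrm{err}_n^\pm\,d\gamma=\int w(g)\,E\big[1-F_R^\pm\{-t_n(g,A^*)\}\big]\,dg+o(\epsilon).$$

The law of $A^*$ is the same for both signs. With the even function $\Delta_R=F_R^+-F_R^-$, subtraction gives

$$\int w\,(\mathrm{err}_n^--\mathrm{err}_n^+)\,d\gamma=\int w(g)\,E\,\Delta_R\{t_n(g,A^*)\}\,dg+o(\epsilon). \tag{A.5}$$

By (A.3) and the bounds on Mills' ratio, uniformly in $t$,

$$\Delta_R(t)=\frac{\phi\{2R^{1/2}\sinh(t/2)\}}{R^{1/2}\cosh(t/2)}\,\{1+O(1/R)\}. \tag{A.6}$$

If $\gamma$ is drawn from $w$, then $g=\gamma\eta$ has conditional density $E\{w(g\eta^{-1})\mid A^*\}$. Because $\eta$ tends to the identity in probability, the law of $(g,A^*)$ is within $o(1)$ in total variation of the product law on the right side of (A.5). So $(2n)^{1/2}t_n\to u$ in probability under the product law as well.

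By (A.6), the facts $R\ge n$ and $R/n\to2$, and bounded convergence, the right side of (A.5) is $\epsilon\phi(u)/\sqrt2+o(\epsilon)$. This proves the lower bound.

For equality we apply Theorem 1. Every derivative of the log density is linear in the vector $(1,X,W^2+X^2)/W$, whose entries are at most $2D(o,Y)$ in absolute value. This gives (A1). The entries are smooth, affinely independent functions of a vector with a positive density, which gives (A3) (Bhattacharya and Ghosh 1978, lem. 2.2).

The limit $U_n^{(1)}$ is equivariant under $G$, so its error does not depend on $\gamma$. For $s=1$ and $r=0$, the information matrices under $M^+$ and $M^-$ are

$$\frac2{\sigma^2}\begin{pmatrix}1&0\\0&1\end{pmatrix}\qquad\text{and}\qquad\frac2{\sigma^2}\begin{pmatrix}1+\mu^2&-\mu\sigma\\-\mu\sigma&\sigma^2\end{pmatrix}.$$

At $o$, (3) gives $\omega=-\sqrt2$ and $\omega=1/\sqrt2$. Finally, $(\sqrt2+1/\sqrt2)/3=1/\sqrt2$. ∎

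### Proof of Corollary 1

We need the first-order validity of the chain, with a rate for the exceptional event. The linearization is that of He and Hu (2002).

*Lemma A.4.* Let $\hat G_n$ be the empirical distribution function of $(2n)^{1/2}(\hat\sigma^{(k)}-\hat\sigma)/\sigma$, $k\le K_n$. For each $\delta>0$, $P(\sup|\hat G_n-\Phi|>\delta)=O(1/n)$, uniformly over compact $\Gamma$ in both models.

*Proof.* Outside an event of probability $O(1/n)$, the estimate $\hat\theta$ is within $n^{-1/3}$ of $\theta$, and both $\hat J$ and the sample covariance of the $z_i$ are within $n^{-1/3}$ of $I$. We may also assume that the second derivatives of $S/n$ near $\theta$ are bounded, as is the sample moment of the $z_i$ of any prescribed order. Condition on such data.

Put $\xi_k=\epsilon S^{*(k)}$. Rosenthal's inequality with a high enough moment and a union bound give $\max_{k\le K_n}|\xi_k|\le n^{1/10}$, except with probability $O(1/n)$.

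Let $J_0$ be the lower triangle of $\hat J$, including the diagonal, and let $\Lambda=-J_0^{-1}(\hat J-J_0)$. The eigenvalues of $\Lambda$ are 0 and $\hat J_{12}^2/(\hat J_{11}\hat J_{22})$, so $\|\Lambda^j\|\le Ce^{-cj}$. Put $\zeta_k=n^{1/2}(\hat\theta-\hat\theta^{(k)})$. If $|\zeta_{k-1}|\le n^{1/8}$, then monotonicity and Taylor expansion show that both equations (1) have roots, and that

$$\zeta_k=\Lambda\zeta_{k-1}+J_0^{-1}\xi_k+O(n^{-1/4}).$$

By induction, $\zeta_k=\sum_{j<k}\Lambda^jJ_0^{-1}\xi_{k-j}+O(n^{-1/4})=O(n^{1/10})$ for all $k\le K_n$.

For $k\ge M=\lceil\log^2n\rceil$, truncate the sum at $j<M$, which changes it by $o(1)$. The truncated sums are identically distributed. Their law tends to $N(0,I^{-1})$ by Lyapunov's theorem and the identity

$$\hat J^{-1}=\Lambda\hat J^{-1}\Lambda'+J_0^{-1}\mathrm{diag}(\hat J)(J_0^{-1})'.$$

They are independent within each residue class of $k$ modulo $M$. Hoeffding's inequality, applied in each class at finitely many arguments of $\hat G_n$, bounds the remaining failure probability by $CM\exp(-cK_n/M)=O(1/n)$. ∎

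Let $V_n^*$ be the empirical quantile of the chain at level $\Phi(2\hat b)$. It is score based, and by Lemma A.4 it is first-order correct for $u=0$. The lemma also provides a sequence $\delta_n\to0$ such that $|\hat b|\le\delta_n$ and $|\hat a|\le C\epsilon$ outside an event whose probability is uniformly $o(\epsilon)$.

When these bounds hold and $n$ is large, the level (6) is increasing in $u\in[-1,1]$. It equals $\Phi(2\hat b)$ at $u=-\hat a\hat b^2/(1+\hat a\hat b)$. With $u_n=2C\delta_n^2\epsilon=o(\epsilon)$, it follows that

$$V_n(-u_n)\le V_n^*\le V_n(u_n).$$

If the quantity in the corollary were $o(\epsilon)$, then $V_n^*$ would have coverage $1/2+o(\epsilon)$ uniformly in both models. This contradicts Theorem 2. ∎

### Proof of Theorem 3

It suffices to prove the result after shrinking $B_0$ and $\mathcal N$. By a triangular affine change of coordinates, we may assume that $B_0$ is centered at 0 and that $I(0)$ is the identity. Draw $\vartheta$ uniformly from $B_0$, and then draw the data.

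Let $l$ be the average log-likelihood in the original parameter, with maximizer $\hat\vartheta$. Let $\mathcal G$ be the event that $\hat\vartheta\in2B_0$ and that, on $2B_0$, the eigenvalues of $-\nabla^2l$ lie in $[1/2,2]$ and the derivatives of $l$ of orders up to $m+2$ are bounded by a large constant. This event depends only on the data and has probability $1-O(1/n)$.

*Step 1: A twist that preserves the local record.* On $\mathcal G$, consider the vector field

$$F(y)=(y_2-\hat\vartheta_2)\,\big(-\partial_2l(y),\ \partial_1l(y),\ 0,\ldots,0\big)'.$$

It is tangent to the contours of $l$ and vanishes to second order at $\hat\vartheta$. Its flow $\Xi$ at time $\delta$ therefore preserves $l$, fixes $\hat\vartheta$, and has identity derivative there.

Let $\Lambda_n\chi$ be the Taylor polynomial of degree $m$ of $\chi\circ\Xi$ at $\hat\vartheta$. The parameterizations $\chi$ and $\chi\circ\Xi$ give the same $\hat\theta$, the same $z_i$, and the same likelihood near $\hat\theta$. Because $\nabla l(\hat\vartheta)=0$, truncation at degree $m$ changes the log-likelihood only at order $m+2$. So $\chi$ and $\Lambda_n\chi$ give the same local record.

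We have $\Lambda_n=\exp(\delta\mathcal F)$, where the linear operator $\mathcal F$ maps $\chi$ to the Taylor polynomial of $(\nabla\chi)F$. This operator is nilpotent, so $\Lambda_n$ preserves Lebesgue measure on $\mathcal P$. The entries of $\Lambda_n$ are polynomials in $\hat\vartheta$ and the derivatives of $l$ at $\hat\vartheta$.

Define $\Lambda(\vartheta)$ in the same way from $\vartheta$ and the expected log-likelihood under $\vartheta$. Then $1_{\mathcal G}\{|\hat\vartheta-\vartheta|+\|\Lambda_n-\Lambda(\vartheta)\|\}$ has second moment $O(1/n)$, and both operators are within $C\delta$ of the identity.

Fix a small $\delta>0$. Let $w(\chi,\vartheta)\ge0$ be smooth, not identically zero, and supported in a small neighborhood of $(\mathrm{id},0)$. The images of its support under these operators then stay in a compact subset of $\mathcal N$.

*Step 2: The twist affects $U_n$ and $U_n^{(0)}$ equally.* For $\chi\in\mathcal N$, put

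$$e_n(\chi)=1\{\chi_1(\vartheta)\le U_n\}-1\{\chi_1(\vartheta)\le U_n^{(0)}\},$$

with both limits computed in the parameterization $\chi$. By (2), $e_n(\chi)\to0$ in probability.

Change variables by $\Lambda(\vartheta)$, apply Lemma A.3 to $w(\Lambda(\vartheta)^{-1}\chi,\vartheta)-1_{\mathcal G}\,w(\Lambda_n^{-1}\chi,\hat\vartheta)$, and change variables back by $\Lambda_n$. Do the same without the twist, and subtract. This gives

$$E\int w(\chi,\vartheta)\{e_n(\Lambda(\vartheta)\chi)-e_n(\chi)\}\,d\chi=E\,1_{\mathcal G}\int w(\chi,\hat\vartheta)\{e_n(\Lambda_n\chi)-e_n(\chi)\}\,d\chi+o(\epsilon). \tag{A.7}$$

Condition on the auxiliary random numbers and on data in $\mathcal G$ with $w(\chi,\hat\vartheta)>0$. The conditional density of $x=n^{1/2}\{\chi(\vartheta)-\hat\theta\}$ on $|x|\le cn^{1/2}$ is

$$c_n\exp\big[n\{l(\chi^{-1}(\hat\theta+\epsilon x))-l(\hat\vartheta)\}\big]\,\big|\det\nabla\chi^{-1}(\hat\theta+\epsilon x)\big|,$$

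where $c_n\le C$ does not depend on $\chi$. The remaining mass is $O(e^{-cn})$.

For both $\chi$ and $\Lambda_n\chi$, the exponent is at most $-c|x|^2$. The two maps agree to first order at $\hat\vartheta$, so the exponents differ by $O(\epsilon|x|^3)$ and the determinants by $O(\epsilon|x|)$. The two densities thus differ by at most $C\epsilon(1+|x|^3)e^{-c|x|^2}$.

By Step 1, the conditional means of $e_n(\Lambda_n\chi)$ and $e_n(\chi)$ are signed probabilities of the same slab in $x$, whose width is $n^{1/2}|U_n-U_n^{(0)}|$. They differ by at most

$$C\epsilon\min\{1,\ n^{1/2}|U_n-U_n^{(0)}|\}+O(e^{-cn}).$$

By (2) and bounded convergence, both sides of (A.7) are $o(\epsilon)$.

*Step 3: The twist changes the coverage of $U_n^{(0)}$.* The reparameterized models inherit (A1), (A3), and the localization of the MLE, which was the only use of (A2). So (A.2) holds for them, with the uniform bound stated after the proof of Theorem 1.

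By the population version of Step 1, $\chi$ and $\Lambda(\vartheta)\chi$ give the same $I$, $\kappa$, and $L$ at the true value, and hence the same $q$. Let $\Delta\omega(\chi,\vartheta)$ be the change in the curl. Step 2, (A.2), and dominated convergence give

$$E\int w\,\{\mathrm{err}_n(\Lambda(\vartheta)\chi,\vartheta)-\mathrm{err}_n(\chi,\vartheta)\}\,d\chi=\frac{\epsilon\phi(u)}3\,E\int w\,\Delta\omega\,d\chi+o(\epsilon).$$

At $(\mathrm{id},0)$, the twisted parameter is $\theta=y+\delta(y_2^2,-y_1y_2,0,\ldots,0)'+O(|y|^3)$, where $y$ is the original one. To first order in $\theta$, this adds $2\delta\theta_1$ to $I_{22}$ and $-\delta\theta_2$ to $I_{12}$ and $I_{21}$, and it leaves the other entries unchanged. By (3), $\Delta\omega(\mathrm{id},0)=3\delta$.

By continuity, $\Delta\omega\ge2\delta$ on the support of $w$ if that support is small enough. The theorem follows. ∎

### Proof of Theorem 4

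Draw $\gamma_1,\ldots,\gamma_N$ independently from a probability density $w$ on $G$. By Lemma A.2, the full record is the same function, in both models, of $N$ independent pairs $(g_k,A_k^*)$. The law of $A^*$ does not depend on the model, and the conditional density of $g$ is

$$\bar w^\pm(g)=E\{w(g\eta^{-1})\mid A^*\}.$$

We choose $w$ so that the two laws of the record differ by $o(1)$ in total variation.

In case (i), note that $G$ is a group of triangular $3\times3$ matrices, so it is solvable and hence amenable. It therefore has Reiter's property (see Bondar and Milnes 1981): for every compact $\mathcal K\subset G$ and every $\delta'>0$, some probability density $w$ satisfies

$$\int|w(g\eta^{-1})-w(g)|\,dg<\delta'\quad\text{for all }\eta\in\mathcal K .$$

Take $\delta'=1/(nN)$, and take $\mathcal K$ with $P(\eta\notin\mathcal K)<\delta'$ in both models. The total variation distance for all $N$ groups is then $O(1/n)$.

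In case (ii), take $w=w_0^4$, where $w_0\ge0$ is smooth with compact support in $\Gamma'$. Let $\mathcal K$ be a compact neighborhood of the support. For $g\in\mathcal K$, the bounded variable $\xi=w_0(g\eta^{-1})-w_0(g)$ is a linear function of $(\tau,\hat X)$ with bounded coefficients, plus $O(\tau^2+\hat X^2)$. By Lemma A.1(b), $|E(\xi\mid A^*)|\le C/T$ and $E(|\xi|^j\mid A^*)\le CT^{-j/2}$ for $j\le4$. Expanding $(w_0+\xi)^4$ gives

$$|\bar w^\pm-w|\le C(w_0^2/T+1/T^2).$$

Considering separately $w_0^2\le1/T$ and $w_0^2>1/T$, we obtain on $\mathcal K$

$$\{(\bar w^\pm)^{1/2}-w^{1/2}\}^2\le\min\{|\bar w^\pm-w|,\ (\bar w^\pm-w)^2/w\}\le C/T^2 .$$

The mass of $\bar w^\pm$ outside $\mathcal K$ is $O(T^{-2})$ by the fourth-moment bound. Squared Hellinger distance is subadditive over independent groups, so for the two laws of the record it is $O(N/T^2)=O(p^3/n^2)=o(1)$.

In either case, let $\mathcal E^\pm$ be the event that the interval contains a point within $\delta\beta_T/2$ of $\hat\psi\pm\beta_T$. Both events are determined by the record and the auxiliary random numbers. Under $M^\pm$, the variable $\hat\psi\pm\beta_T-\psi$ has mean 0 and variance at most $1/n$. Also $n\beta_T^2\ge cp^2/n\to\infty$. The coverage assumption and Chebyshev's inequality therefore give $P(\mathcal E^\pm)\ge1-\alpha-o(1)$ under the mixture for $M^\pm$.

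The two mixtures are within $o(1)$ of each other, so $\mathcal E^+\cap\mathcal E^-$ has probability at least $1-2\alpha-o(1)$ under either of them. On this event the length is at least $(2-\delta)\beta_T$. The supremum over $\Gamma^N$ is at least the average under $w$, which completes the proof. ∎
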